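# Reward Transfer Amplifies Abstraction Error by the Square Root of the Branching Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

An abstract model is attractive because it is small and because one model can serve many reward functions. However, practical state abstractions are not Markov, and each new reward steers the agent toward different concrete states. We determine what reward transfer costs in this situation.

Suppose each skill can end in at most $b$ abstract states. For a single reward, it is known that an agent can compete with any abstract policy, up to a constant times that policy's abstraction error. For a sequence of rewards, we prove that the best factor attainable with polynomially many episodes is $\Theta(\sqrt b)$.

Our algorithm attains this factor in polynomial time, for every abstraction and every sequence of rewards. With $|\mathcal A|$ abstract actions and horizon $H$, its regret over $T$ episodes is $\tilde O(b^{3/2}\sqrt{|\mathcal A|HT})$, independent of the number of tasks and of concrete states. We also determine the price of doing better. A smaller factor $\lambda\ge3$ takes $\exp(\tilde\Theta(b/\lambda^2))$ episodes, and matching the single-reward benchmark exactly has minimax regret of order $T^{b/(b+2)}$. Zero-shot transfer requires exponential exploration at any factor.

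## 1 Introduction

A learned model lets an agent plan its exploration, and it remains useful when the reward changes. Absplore (Liu et al., 2020) obtains both benefits from pixels. A manager plans over a small set of abstract states, and learned skills carry out the plan. Given a new reward, the manager keeps the skills and plans again.

However, the outcome of a skill can depend on details that the abstraction discards, such as the position of a monster. Liu et al. (2020) address this with a heuristic. Their analysis assumes a deterministic abstract Markov decision process (MDP), and their evidence for transfer is empirical. The problem is most serious during transfer, because the discarded details depend on the route taken and the route depends on the reward. A model can be accurate on average over past episodes and still overestimate the plan it selects for every new task.

We study transfer with no assumption on the abstraction. In each episode the agent is shown a reward function, possibly a new one. We compare its return with that of the best abstract plan, after charging the plan $\lambda$ times its own dependence on the discarded details (Section 2). For a Markov abstraction the charge is zero. For a single reward, $\lambda=1$ is attainable (Appel & Kosoy, 2025). We ask which $\lambda$ is attainable when one model serves all rewards.

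We propose a method, Fair Residual Planning (Fairplan), which replaces the transition table with a convex set of unrefuted Bellman residuals (Section 3). It attains $\lambda=4\sqrt b$ in polynomial time, and no method attains $o(\sqrt b)$ with polynomially many episodes (Section 4). Table 1 summarizes the results.

| Rewards | Factor $\lambda$ | Cost |
|---|---|---|
| One (prior work) | $1$ | regret $\mathrm{poly}\cdot\tilde O(\sqrt T)$ |
| Any sequence | $4\sqrt b$ | regret $\tilde O(b^{3/2}\sqrt{\lvert\mathcal A\rvert HT})$, polynomial time |
| Any sequence | $o(\sqrt b)$ | superpolynomially many episodes |
| Any sequence | $3\le\lambda\le c\sqrt b$ | $\mathrm{poly}\cdot\exp(\tilde\Theta(b/\lambda^2))$ episodes |
| Any sequence | $1$ | regret $\tilde\Theta(T^{b/(b+2)})$ in $T$, for fixed $b$ |
| All, with a frozen model | any | $\exp(\Omega(H))$ episodes |

*Table 1. The cost of reward transfer through an arbitrary abstraction.*

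## 2 Lossy Abstract Markov Decision Processes

The world is an unknown episodic MDP with concrete states $x\in\mathcal X$. An abstraction function $\phi$ maps $\mathcal X$ onto a finite set $\mathcal S$. The agent has a finite inventory $\mathcal G$ of skills, which are arbitrary subpolicies on concrete states. An episode consists of $H$ skill calls. States record the number of calls made, so $\mathcal S$ splits into layers $\mathcal S_1,\dots,\mathcal S_{H+1}$. The first layer has one concrete state $x_1$, with $s_1=\phi(x_1)$.

The abstract problem consists of:

- *Abstract actions* $\mathcal A$: the pairs $a=(s,g)$ with $s\notin\mathcal S_{H+1}$. Each has a known list of $b\ge2$ abstract states that contains its possible outcomes. The list may be the whole next layer, and shorter lists are padded by repetition. We identify the list with $[b]$.
- *Outcome sets* $\mathcal P_a$: for $a=(s,g)$, the closed convex hull of the outcome distributions of $g$, over all $x$ with $\phi(x)=s$. These subsets of the simplex $\Delta_b$ are unknown. The abstraction is Markov when each is a single point.
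- *Tasks*: reward functions $r(s,s')\ge0$ whose total along every abstract path is at most 1.

In episode $t=1,\dots,T$, where $T\ge2$, the agent is shown a task $r_t$, acts, and receives the return $R_t$. Tasks may be chosen adaptively.

**The benchmark.** For a vector $u\in\mathbb R^b$ of outcome values, let

$$\mathrm{lo}_a(u)=\min_{p\in\mathcal P_a}\langle p,u\rangle,\qquad \mathrm{hi}_a(u)=\max_{p\in\mathcal P_a}\langle p,u\rangle,\qquad w_a(u)=\mathrm{hi}_a(u)-\mathrm{lo}_a(u).$$

The width $w_a(u)$ measures how much the discarded details matter. Write $\mathrm{sp}(u)=\max_j u(j)-\min_j u(j)$. For $\lambda\ge1$, define

$$\Phi^\lambda_a(v)=\sup\{\mathrm{hi}_a(u)-\lambda w_a(u):\ u\le v,\ \mathrm{sp}(u)\le1\},$$

$$V^\lambda_r(s)=\max_{g}\ \Phi^\lambda_{(s,g)}\big(r(s,\cdot)+V^\lambda_r(\cdot)\big),\qquad V^\lambda_r=0\text{ on }\mathcal S_{H+1}.$$

Each backup takes the best case and subtracts $\lambda$ widths. Allowing $u\le v$ lets the plan write off value at some outcomes, which makes $\Phi^\lambda_a$ monotone. The backup commutes with adding constants and satisfies $\min_j v(j)\le\Phi^\lambda_a(v)\le\mathrm{lo}_a(v)$. Hence all its arguments in the recursion lie in $[0,1]^b$. The regret at factor $\lambda$ is

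$$\mathrm{Reg}_\lambda=\sum_{t=1}^T\big(V^\lambda_{r_t}(s_1)-R_t\big).$$

On $[0,1]^b$ we have $\Phi^1_a=\mathrm{lo}_a$, so $V^1_r$ is the usual robust value. For a Markov abstraction, $V_r^\lambda$ is the optimal value for every $\lambda$.

The benchmark also has a direct meaning in the concrete MDP. For an abstract policy $\pi:\mathcal S\to\mathcal G$ with concrete value function $V^\pi_r$, define its *abstraction error* by

$$\zeta(\pi,r)=\sum_{h=1}^H\zeta_h,\qquad \zeta_h=\sup\{V^\pi_r(x)-V^\pi_r(x'):\ \phi(x)=\phi(x')\in\mathcal S_h\}.$$

**Lemma 1.** *For all $\pi$, $r$ and $\lambda\ge1$, we have $V^\lambda_r(s_1)\ge V^\pi_r(x_1)-2\lambda\,\zeta(\pi,r)$.*

This error concerns one policy on one task. The abstraction may be arbitrarily poor for other policies and tasks.

## 3 Learning the Abstract Model

Call $z\in[-1,1]^b$ a *$\sigma$-fair residual* for $a$ if $|\langle p,z\rangle|\le\sigma$ for all $p\in\mathcal P_a$. Such a vector certifies a value. If the outcome values satisfy $v\ge c\mathbf 1+z$, then $a$ is worth at least $c-\sigma$ from every concrete state. Fairness does not refer to the task, so whatever we learn about it transfers.

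Let $\Sigma=\{1,\tfrac12,\tfrac14,\dots,\sigma_0\}$, where $\sigma_0=2^{-\lceil\log_2T\rceil}$. For each pair $(a,\sigma)\in\mathcal A\times\Sigma$, Fairplan keeps a log of observations and a convex set $K_{a,\sigma}$ of residuals that might be $\sigma$-fair.

**Algorithm 1** Fairplan

1. Set every $K_{a,\sigma}$ to $[-1,1]^b$, with an empty log.
2. For each episode $t=1,\dots,T$:
   - Receive $r_t$ and solve (1) from the last layer to the first. Store a maximizer $(g,\sigma,z)$ at each abstract state.
   - At each visited state $s$, call its stored skill $g$. Let $Y\in\{0,1\}^b$ indicate the outcome, and append $(z,Y)$ to the log of $((s,g),\sigma)$.
   - For each dyadic block just completed in a log, add constraint (2) to the corresponding set.

### 3.1 Planning with Residuals

The manager sets $U_t=0$ on the last layer and computes

$$U_t(s)=\max_{g,\ \sigma,\ z\in K_{(s,g),\sigma}}\Big\{\min_{j\in[b]}\big[r_t(s,j)+U_t(j)-z(j)\big]-3\sqrt b\,(\sigma-\sigma_0)\Big\}.\tag1$$

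It uses the most favorable unrefuted certificate, and pays for that certificate's tolerance at the rate $3\sqrt b$.

### 3.2 Refuting Residuals

Testing $z$ against the average outcome is not enough, since errors from different tasks can cancel. We instead correlate the outcomes with the residuals that the manager relied on when it produced them.

Let $(z_1,Y_1),(z_2,Y_2),\dots$ be the log of $(a,\sigma)$. A *dyadic block* is an index set $I=\{kB+1,\dots,(k+1)B\}$, where $k\ge0$ is an integer and $B$ is a power of two. When $I$ is complete, we form

$$\Lambda_I=\mathrm{Id}+\sum_{i\in I}z_iz_i^\top,\qquad M_I=\Lambda_I^{-1/2}\sum_{i\in I}z_iY_i^\top,$$

and keep only those $z\in K_{a,\sigma}$ that satisfy

$$\|M_Iz\|_2\le\sigma\sqrt{|I|}+\beta,\qquad\text{where }\ \beta^2=b\ln(4+4T)+2\ln\frac{2T|\mathcal A||\Sigma|}{\delta}.\tag2$$

Each block constrains all residuals, including those needed by tasks that have not yet appeared.

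## 4 Formal Analysis

### 4.1 The Optimal Factor

**Theorem 1.** *Fix $\delta\in(0,1)$. For every world, abstraction and task sequence, with probability at least $1-\delta$, Fairplan satisfies*

$$\mathrm{Reg}_{4\sqrt b}\le21\beta\sqrt{b\,(1+2b\log_2T)\,|\mathcal A||\Sigma|HT}+3H\sqrt b=\tilde O\big(b^{3/2}\sqrt{|\mathcal A|HT}\big).$$

*At an additional regret of $H$, it runs in time polynomial in $|\mathcal A|$, $b$, $T$ and $\ln(1/\delta)$.*

By Lemma 1, the following then holds simultaneously for all sequences of abstract policies $\pi_1,\dots,\pi_T$:

$$\sum_tR_t\ \ge\ \sum_t\Big(V^{\pi_t}_{r_t}(x_1)-8\sqrt b\,\zeta(\pi_t,r_t)\Big)-\tilde O\big(b^{3/2}\sqrt{|\mathcal A|HT}\big).$$

The algorithm does not need to know the errors $\zeta$. If each task has an optimal policy that is abstract and has zero error, this is a $\sqrt T$ bound against the true optimal values.

The proof (Appendix A) shows that a block in which the manager is badly wrong yields a constraint that shrinks an enclosing ellipsoid by a constant factor in volume. This can happen only $O(b\log T)$ times per log and block length, however many tasks there are. The factor $\sqrt b$ is what makes each cut deep enough. It is also necessary.

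**Theorem 2.** *There is a constant $c>0$ with the following property. Let $1\le\lambda\le c\sqrt b$ and*

$$T\le\exp\Big(c\max\Big\{\frac b{\lambda^2},\ \frac{\sqrt b}{\lambda}\ln b\Big\}\Big).$$

*For every learner, there are a world with two skills and $O(b)$ abstract states, and a task sequence, on which $\mathbb E\,\mathrm{Reg}_\lambda\ge T/256$.*

All our lower bounds use a fixed MDP with a fixed start state, and they allow the learner to see concrete states (Appendix B). The dynamics never depend on the task. The agent's own route creates the dependence.

### 4.2 The Price of Smaller Factors

Theorem 2 is tight up to a logarithm in the exponent. At $\lambda=1$, the rate in $T$ itself changes.

**Theorem 3.**

*(a) For $3\le\lambda\le4\sqrt b$, there is a learner with*

$$\mathbb E\,\mathrm{Reg}_\lambda\le\exp\big(O(b\ln\lambda/\lambda^2)\big)\,|\mathcal A|\sqrt{T\ln T}.$$

*(b) For fixed $b\ge2$, there is a learner with*

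$$\mathbb E\,\mathrm{Reg}_1=O_b\big(|\mathcal A|\,(T^{b/(b+2)}+\sqrt{T\ln T})\big).$$

*Conversely, every learner has $\mathbb E\,\mathrm{Reg}_1=\Omega_b(T^{b/(b+2)})$ on some instance with $|\mathcal A|=O_b(\ln T)$.*

These learners enumerate large function classes and are not efficient in general (Appendix C).

Call a factor $\lambda(b)\ge1$ *attainable* if, for some $\alpha>0$, a learner has $\mathbb E\,\mathrm{Reg}_{\lambda(b)}\le\mathrm{poly}(|\mathcal S|,|\mathcal G|,b)\,T^{1-\alpha}$ on all instances.

**Corollary 1.** *A factor is attainable if and only if $\lambda(b)=\Omega(\sqrt b)$. The condition remains necessary when $V_r^\lambda(s_1)$ is replaced by $\max_\pi[V^\pi_r(x_1)-\lambda\zeta(\pi,r)]$.*

These results support a design choice in Absplore, whose manager records only whether a skill succeeds. Merging all failures into one absorbing outcome with no further reward gives $b=2$. In that model Fairplan has a factor below 6, and factor 1 is possible with $\tilde O(\sqrt T)$ regret. By Theorem 3(b), the latter already fails with three outcomes.

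### 4.3 Zero-Shot Transfer

Fairplan keeps learning while it transfers. A frozen model cannot serve all tasks, even in a deterministic world.

**Theorem 4.** *For every $m\ge2$, there are $m$ tasks and a family of deterministic worlds, with $b=2$ and $|\mathcal S|,H=O(\ln m)$, such that the following hold.*

1. *For each task and every $\lambda$, the benchmark $V^\lambda_r(s_1)$ is the optimal value.*
2. *Suppose a learner explores for at most $m/2$ episodes and then outputs a policy for each task. In some world of the family, with probability at least $1/4$, one of these policies is suboptimal by at least $1/32$.*

## 5 Related Work

In Markov models, reward transfer has polynomial cost, both after reward-free exploration (Jin et al., 2020) and with rewards revealed online (Wu et al., 2021). Approximate abstractions (Li et al., 2006; Abel et al., 2016) admit learning guarantees when the error is uniformly small, either in the optimal action values of one task (Dong et al., 2019) or in all transitions (Starre et al., 2023). We assume no uniform bound and charge only the error of the comparison policy.

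Describing an abstraction by sets of distributions goes back at least to bounded-parameter MDPs (Givan et al., 2000). Jothimurugan et al. (2021) apply this idea to skills. The closest learning results concern a fixed task against an unobserved adversary. Tian et al. (2021) obtain $T^{2/3}$ regret. Appel & Kosoy (2025) obtain $\sqrt T$ regret for robust MDPs, and Liu et al. (2026) obtain it for uninformed Markov games against a stronger benchmark. Both $\sqrt T$ algorithms are computationally inefficient. Theorems 2 and 3 show that such guarantees cannot extend to arbitrary reward sequences, and Theorem 1 gives the optimal relaxation.

A factor $\sqrt d$ also appears with misspecified linear features (Du et al., 2020; Lattimore et al., 2020), and our lower bound shares the use of nearly orthogonal vectors with that work. There the factor arises for a single reward. State aggregation avoids it for a single reward, and we show that it returns under transfer.

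Several of our tools are borrowed. Eliminating Bellman residuals with an ellipsoid argument follows Jiang et al. (2017), and our potential uses the rounding step of Khachiyan (1996). Test (2) is an instrumental-variable test, as in Bradtke & Barto (1996). Dyadic blocks are standard in adaptive online learning (Daniely et al., 2015). Appendix C draws on the betting estimator of Appel & Kosoy (2025), and on the idea of increasing the weights of overruled experts from Chase & Mehalel (2024).

## 6 Conclusion

One abstract model can serve any number of reward functions without being Markov. With polynomially many episodes, this amplifies the abstraction error by $\Theta(\sqrt b)$, and a convex planning method attains that factor. The relevant design parameter is therefore the number of outcomes that a skill can have.

Our guarantees are cumulative, and they take the abstraction and the skill inventory as given. We leave open the best power of $b$ in the regret of Theorem 1, and the factor $\ln\lambda$ between Theorems 2 and 3(a).

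## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Abel, D., Hershkowitz, D. E., and Littman, M. L. Near optimal behavior via approximate state abstraction. *ICML*, 2016.
- Appel, A. and Kosoy, V. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
- Barvinok, A. Thrifty approximations of convex bodies by polytopes. *IMRN*, 2014. arXiv:1206.3993.
- Bradtke, S. J. and Barto, A. G. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- Bronshtein, E. M. $\varepsilon$-entropy of convex sets and functions. *Siberian Mathematical Journal*, 1976.
- Chase, Z. and Mehalel, I. Deterministic apple tasting. arXiv:2410.10404, 2024.
- Daniely, A., Gonen, A., and Shalev-Shwartz, S. Strongly adaptive online learning. *ICML*, 2015.
- Dong, S., Van Roy, B., and Zhou, Z. Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366, 2019.
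- Du, S. S., Kakade, S. M., Wang, R., and Yang, L. F. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- Givan, R., Leach, S., and Dean, T. Bounded-parameter Markov decision processes. *Artificial Intelligence*, 2000.
- Jiang, N., Krishnamurthy, A., Agarwal, A., Langford, J., and Schapire, R. E. Contextual decision processes with low Bellman rank are PAC-learnable. *ICML*, 2017.
- Jin, C., Krishnamurthy, A., Simchowitz, M., and Yu, T. Reward-free exploration for reinforcement learning. *ICML*, 2020.
- Jothimurugan, K., Bastani, O., and Alur, R. Abstract value iteration for hierarchical reinforcement learning. *AISTATS*, 2021.
- Khachiyan, L. G. Rounding of polytopes in the real number model of computation. *Mathematics of Operations Research*, 1996.
- Lattimore, T., Szepesvári, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
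- Li, L., Walsh, T. J., and Littman, M. L. Towards a unified theory of state abstraction for MDPs. *ISAIM*, 2006.
- Liu, E. Z., Keramati, R., Seshadri, S., Guu, K., Pasupat, P., Brunskill, E., and Liang, P. Learning abstract models for strategic exploration and fast reward transfer. arXiv:2007.05896, 2020.
- Liu, J., Luo, H., Ratliff, L. J., and Zhang, Z. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Nisan, N. and Wigderson, A. Hardness vs randomness. *Journal of Computer and System Sciences*, 1994.
- Starre, R. A. N., Loog, M., Congeduti, E., and Oliehoek, F. A. An analysis of model-based reinforcement learning from abstracted observations. *TMLR*, 2023.
- Tian, Y., Wang, Y., Yu, T., and Sra, S. Online learning in unknown Markov games. *ICML*, 2021.
- Wu, J., Braverman, V., and Yang, L. F. Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning. *NeurIPS*, 2021.

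## A Guarantees for Fairplan

**Notation.** Let $D=1+2b\log_2T$. Since the states are layered, each log receives at most one entry per episode. For a block $I$, let $Z_I$ be the matrix with rows $z_i^\top$, $i\in I$. From $\Lambda_I\succeq Z_I^\top Z_I$ we get

$$\|\Lambda_I^{-1/2}Z_I^\top\|_{\mathrm{op}}\le1.\tag3$$

**Main results.** Theorem 1 rests on three lemmas.

**Lemma 2.** *With probability at least $1-\delta$, every set $K_{a,\sigma}$ contains all $\sigma$-fair residuals for $a$ at all times.*

**Lemma 3.** *On the event of Lemma 2, $U_t\ge V^{4\sqrt b}_{r_t}$ for all $t$.*

**Lemma 4.** *If the log of $(a,\sigma)$ has $n\le T$ entries, then, deterministically,*

$$\Big|\sum_{i=1}^n\langle Y_i,z_i\rangle\Big|\le3\sqrt b\,\sigma n+21\beta\sqrt{bDn}.$$

*Proof of Theorem 1.* Suppose a call moves from $s$ to $s'$ and uses $(\sigma,z)$. Taking $j$ in (1) to be the observed outcome gives

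$$U_t(s)\le r_t(s,s')+U_t(s')-\langle Y,z\rangle-3\sqrt b\,(\sigma-\sigma_0).$$

Sum over all calls and group the terms by log. Let $n_{a,\sigma}$ be the final log lengths, which sum to $HT$. The first term of Lemma 4 cancels against the penalties, so

$$\sum_t\big(U_t(s_1)-R_t\big)\le\sum_{a,\sigma}21\beta\sqrt{bDn_{a,\sigma}}+3\sqrt b\,\sigma_0HT.$$

The regret bound follows from Cauchy–Schwarz, $\sigma_0\le1/T$, and Lemmas 2 and 3.

For fixed $(g,\sigma)$, problem (1) maximizes a concave piecewise-linear function over a cube with at most $2T$ convex quadratic constraints. By (3), $\|M_Iz\|_2\le\sqrt T\|z\|_\infty$. Since $\beta\ge1$, the feasible set contains a cube of half-width $T^{-1/2}$. The ellipsoid method therefore finds a feasible point within $1/T$ of the optimum in polynomial time. Define $U_t(s)$ by the best point found. The inequalities above still hold, and Lemma 3 loses at most $H/T$ per episode. ∎

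**Proofs.** We now prove Lemmas 1–4.

*Proof of Lemma 1.* Let $\underline V(s)=\inf_{\phi(x)=s}V^\pi_r(x)$ and $\zeta_{H+1}=0$. Put $\epsilon_h=\lambda\sum_{k=h}^H(\zeta_k+\zeta_{k+1})$. We show by backward induction that $V^\lambda_r\ge\underline V-\epsilon_h$ on $\mathcal S_h$. This is trivial for $h=H+1$.

Fix $s\in\mathcal S_h$, and let $a=(s,\pi(s))$ and $u=r(s,\cdot)+\underline V(\cdot)\in[0,1]^b$. If $p$ is the outcome distribution from a state $x$ with $\phi(x)=s$, then

$$V^\pi_r(x)-\zeta_{h+1}\le\langle p,u\rangle\le V^\pi_r(x).$$

Hence $\mathrm{lo}_a(u)\ge\underline V(s)-\zeta_{h+1}$ and $w_a(u)\le\zeta_h+\zeta_{h+1}$. By induction, $u-\epsilon_{h+1}\mathbf 1$ is admissible in the backup at $s$. Therefore

$$V^\lambda_r(s)\ge\mathrm{lo}_a(u)-(\lambda-1)w_a(u)-\epsilon_{h+1}\ge\underline V(s)-\epsilon_h.$$

Finally, $\underline V(s_1)=V^\pi_r(x_1)$ and $\epsilon_1\le2\lambda\zeta(\pi,r)$. ∎

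*Proof of Lemma 2.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). It states that for predictable vectors $z_i$ and conditionally centered 1-sub-Gaussian scalars $\eta_i$, with probability at least $1-\delta'$, at all times,

$$\Big\|\Lambda^{-1/2}\sum_i\eta_iz_i\Big\|_2^2\le\ln\det\Lambda+2\ln(1/\delta'),\qquad\Lambda=\mathrm{Id}+\sum_iz_iz_i^\top.$$

Fix a log, a dyadic block $I\subseteq[T]$ and a vertex $z\in\{-1,1\}^b$. Let $p_i\in\mathcal P_a$ be the mean of $Y_i$ given the concrete history before the call. By Hoeffding's lemma, $\eta_i=\langle Y_i-p_i,z\rangle$ is 1-sub-Gaussian. Both $z_i$ and the call's membership in $I$ are determined before its outcome. We may thus apply the theorem to the sequence of all calls, with zero vectors for calls outside $I$.

We have $\det\Lambda_I\le(\operatorname{tr}\Lambda_I/b)^b\le(1+T)^b$. Take a union bound over the $|\mathcal A||\Sigma|$ logs, at most $2T$ blocks and $2^b$ vertices. With probability at least $1-\delta$,

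$$\Big\|\Lambda_I^{-1/2}\sum_{i\in I}z_i\langle Y_i-p_i,z\rangle\Big\|_2\le\beta$$

for every completed block and every vertex $z$. By convexity, this extends to all $z\in[-1,1]^b$.

If $z$ is $\sigma$-fair, then (3) gives $\|\Lambda_I^{-1/2}\sum_{i\in I}z_i\langle p_i,z\rangle\|_2\le\sigma\sqrt{|I|}$. Adding the two bounds shows that $z$ satisfies (2). ∎

*Proof of Lemma 3.* Let $\lambda=4\sqrt b$ and use backward induction. Fix $a=(s,g)$ and any $u\le r_t(s,\cdot)+V^\lambda_{r_t}$ with $\mathrm{sp}(u)\le1$. Then $u\le r_t(s,\cdot)+U_t$.

Put $c=(\mathrm{lo}_a(u)+\mathrm{hi}_a(u))/2$. The vector $z=u-c\mathbf 1$ lies in $[-1,1]^b$ and is $(w_a(u)/2)$-fair. Let $\sigma$ be the least element of $\Sigma$ that is at least $w_a(u)/2$. Then $z\in K_{a,\sigma}$ and $\sigma-\sigma_0\le w_a(u)$. By (1),

$$U_t(s)\ge c-3\sqrt b\,w_a(u)\ge\mathrm{hi}_a(u)-\lambda w_a(u).$$

Take the supremum over $u$ and $g$. ∎

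*Proof of Lemma 4.* Fix a block length $B\le n$ and let $\rho=\sigma\sqrt B+\beta\ge1$. Call a dyadic block $I\subseteq[n]$ of this length *bad* if

$$\Big|\sum_{i\in I}\langle Y_i,z_i\rangle\Big|>3\rho\sqrt{bB}.$$

*There are few bad blocks.* List them in order as $I_1,I_2,\dots$, and define

$$C_k=\frac{M_{I_k}^\top M_{I_k}}{\rho^2},\qquad Q_0=\frac{\mathrm{Id}}b,\qquad Q_k=\frac{bQ_{k-1}+C_k}{b+1}.$$

By (3), $\operatorname{tr}C_k\le\sum_{i\in I_k}\|Y_i\|_2^2=B$, so $\operatorname{tr}Q_k\le B$ for all $k$.

Fix $k$, and write $Q=Q_{k-1}$ and $I=I_k$. Each $z_i$ with $i\in I$ lies in the cube and satisfies the constraints of $I_1,\dots,I_{k-1}$. Since $Q$ is a convex combination of $Q_0,C_1,\dots,C_{k-1}$, this gives $z_i^\top Qz_i\le1$. Hence $\operatorname{tr}(Q\Lambda_I)\le2B$. By Cauchy–Schwarz for the Frobenius inner product,

$$\Big(\sum_{i\in I}\langle Y_i,z_i\rangle\Big)^2=\Big(\operatorname{tr}\big[(Q^{1/2}\Lambda_I^{1/2})(M_IQ^{-1/2})\big]\Big)^2\le2B\rho^2\operatorname{tr}(Q^{-1}C_k).$$

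As $I$ is bad, $\operatorname{tr}(Q^{-1}C_k)>9b/2$. Using $\det(\mathrm{Id}+X)\ge1+\operatorname{tr}X$ for $X\succeq0$, we obtain

$$\frac{\det Q_k}{\det Q_{k-1}}\ge\Big(\frac b{b+1}\Big)^b\Big(1+\frac{\operatorname{tr}(Q^{-1}C_k)}b\Big)>\frac{11}{2e}>2.$$

On the other hand, $\det Q_0=b^{-b}$, and the trace bound gives $\det Q_k\le(B/b)^b$. So at most $b\log_2B$ blocks of length $B$ are bad. In particular, no singleton is bad.

*The log splits into few good blocks.* Partition $[n]$ into dyadic blocks of distinct lengths, following the binary expansion of $n$. Repeatedly halve any bad block. Let $n_B$ count the blocks of length $B$ in the final partition. All but at most one of them have a bad parent, so $n_B\le\min\{D,n/B\}$. Summing the two geometric series on either side of $B=n/D$ gives

$$\sum_Bn_B\sqrt B\le\frac{2\sqrt{Dn}}{1-2^{-1/2}}\le7\sqrt{Dn}.$$

Each final block of length $B$ contributes at most $3\sqrt b\,(\sigma B+\beta\sqrt B)$ in absolute value. Adding these contributions proves the lemma. ∎

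## B Lower Bounds

**A world that remembers the route.** Given $m\ge2$, let $\ell=\lceil16\ln m\rceil$. Choose words $c_1,\dots,c_m\in\{0,1\}^\ell$ at pairwise Hamming distance at least $\ell/4$. They exist because two random words are closer than this with probability at most $e^{-\ell/8}\le m^{-2}$.

There are two skills, 0 and 1, and $H=\ell+1$. At stage $h\le\ell$, skill $g$ leads to the abstract state $(h+1,g)$ and appends $g$ to a word stored in the concrete state. The *label* of the completed word is the index of its nearest codeword, with ties broken in a fixed way. The outcome of the last call depends only on the skill and the label.

Task $i$ pays $1/(2\ell)$ for each bit that agrees with $c_i$. It also pays $v_i(j)/16$ for ending at $j$, where $v_i$ takes values in $[0,1]$. Define the *score* of an episode on task $i$ as $v_i(j)$ if the label is $i$, and as 0 otherwise.

A word with another label differs from $c_i$ in at least $\ell/8$ places, so it forfeits at least $1/16$. Thus

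$$\text{return}\le\tfrac12+\tfrac1{16}\,\text{score}.\tag4$$

The first $\ell$ abstract transitions are deterministic, so for task $i$,

$$V^\lambda_r(s_1)\ge\tfrac12+\tfrac1{16}\max_g\big[\mathrm{lo}_g(v_i)-(\lambda-1)w_g(v_i)\big].\tag5$$

Here $\mathrm{lo}_g$ and $w_g$ are taken over the last-stage outcome distributions of $g$ at all labels. We call the maximum in (5) the *benchmark score*.

*Proof of Theorem 2.* Put $\kappa=1/(4\lambda)$. Suppose $A_1,\dots,A_m\subseteq[b-1]$ have a common size $n$ and pairwise intersections of size at most $\kappa n$. Draw $\theta\in\{0,1\}^m$ uniformly. The last stage is as follows.

- Skill 0 leads to a separate terminal state, where every $v_i$ equals $1/2$.
- Skill 1 at label $k$ leads to outcome $b$ if $\theta_k=1$, and to a uniform element of $A_k$ otherwise.

Let $v_i$ be 0 on $A_i$ and 1 on the rest of $[b]$.

The benchmark score is always at least $1/2$. If $\theta_i=1$, skill 1 has expected $v_i$-value in $[1-\kappa,1]$ at every label, so the benchmark score is at least $1-\lambda\kappa=3/4$. Its mean is therefore at least $5/8$.

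Draw the tasks independently and uniformly. With probability at least $1-T/m$, the current task $i$ is not the label of any earlier episode. In that case $\theta_i$ is still uniform given the history, and the learner's expected score is at most $1/2$. For $T\le m/8$, its overall expected score is at most $9/16$. By (4) and (5), the expected regret is at least $1/256$ per episode. Some fixed $\theta$ and task sequence attain this average.

It remains to find large families of sets.

- *Polynomials* (Nisan & Wigderson, 1994). Take a prime $q\in[\sqrt{b-1}/2,\sqrt{b-1}]$, and use the graphs of all polynomials over $\mathbb F_q$ of degree at most $\lfloor\kappa q\rfloor$. These have size $q$ and meet in at most $\kappa q$ points. Thus $\ln m\ge\kappa q\ln q=\Omega(\sqrt b\ln b/\lambda)$.
- *Greedy codes.* Take $q=\lceil2/\kappa\rceil$ and $n=\lfloor(b-1)/q\rfloor$, and use graphs of functions $[n]\to[q]$. By a Chernoff bound, at most a fraction $e^{-\kappa n/6}$ of these functions agree with a given one in $\kappa n$ or more places. Greedy selection gives $\ln m\ge\kappa n/6=\Omega(b/\lambda^2)$.

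Use the larger family. For small enough $c$, the stated range of $T$ lies below $m/8$. Since $m\le2^b$, there are $O(b)$ abstract states. ∎

*Proof of the lower bound in Theorem 3(b).* Let $\epsilon\le1/2$. The unit vectors in $\mathbb R^b$ with coordinate sum zero form a sphere of dimension $b-2$. A packing of it gives $m=\Theta_b(\epsilon^{-(b-2)/2})$ vectors $d_i$, with $m\ge2$ and $\langle d_i,d_k\rangle\le1-2\epsilon$ for $i\ne k$.

Keep skill 0 as above and draw $\theta\in\{-1,1\}^m$ uniformly. Define the outcome distribution of skill 1 at label $k$, and the task values, by

$$p_k=\frac{\mathbf 1}b-\frac{1+\theta_k\epsilon}{4b}\,d_k,\qquad v_i=\Big(\frac12+\frac1{16b}\Big)\mathbf 1+\frac{d_i}4.$$

All entries of $p_k$ are at least $1/(2b)$, and

$$\langle p_k,v_i\rangle=\frac12+\frac{1-(1+\theta_k\epsilon)\langle d_k,d_i\rangle}{16b}.$$

With $\gamma=\epsilon/(16b)$, this equals $\frac12-\theta_i\gamma$ for $k=i$, and is at least $\frac12+\gamma$ for $k\ne i$. At $\lambda=1$, the benchmark score is therefore $\frac12+\gamma\,\mathbb I[\theta_i=-1]$.

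Say that the learner *guesses* $\theta_i=-1$ on task $i$ if it produces label $i$ and then calls skill 1. Otherwise it guesses $\theta_i=1$. A correct guess has expected score at most the benchmark score. A wrong guess falls short by at least $\gamma$.

Draw the tasks independently and uniformly, and fix an episode $t$. Let $\mathbb P_\theta$ be the law of the earlier episodes, and let $\theta^i$ be $\theta$ with coordinate $i$ flipped. The two versions of $p_i$ have KL divergence at most their $\chi^2$ divergence, which is at most $2b(\epsilon/2b)^2\le\epsilon^2$. Each episode samples at most one $p_i$, so the chain rule gives

$$\frac1m\sum_i\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})\le\frac{\epsilon^2T}m.$$

Choose $\epsilon=c_bT^{-2/(b+2)}$, with $c_b$ small enough that the right side is at most $1/2$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. The guess in episode $t$ is thus wrong with probability at least $1/4$. The expected regret is at least $\gamma T/64=\Omega_b(T^{b/(b+2)})$, and $|\mathcal A|=O(\ln m)=O_b(\ln T)$. ∎

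*Proof of Corollary 1.* Suppose $\inf_b\lambda(b)/\sqrt b>0$. For $\lambda\ge4\sqrt b$, use Theorem 1 with $\delta=1/T$, since $V_r^\lambda$ is nonincreasing in $\lambda$. For $3\le\lambda\le4\sqrt b$, the prefactor in Theorem 3(a) is polynomial. Only finitely many $b$ remain, and Theorem 3(b) covers them.

If the infimum is zero, Theorem 2 gives linear regret for a superpolynomial number of episodes along a subsequence of $b$. So the factor is not attainable.

For the benchmark defined by $\zeta$, fix a degree $d\ge1$ and use the polynomial family with $m=q^{d+1}$ and $\kappa=d/q$. Give the agent $q$ skills, with which it writes the $\ell=d+1$ coefficients of a label directly. At the last stage, every skill other than 1 acts as skill 0. Pay $1/(2\ell)$ per correct coefficient, and replace the scale $1/16$ of the final reward by $1/(2\ell)$. Then (4) holds with the new scale.

Consider the policies that write the coefficients of $i$ regardless of the abstract state. The one ending with skill 0 has $\zeta=0$. If $\theta_i=1$, the one ending with skill 1 has score 1 and $\zeta\le(d+2)\kappa/(2\ell)$. Along the subsequence, $\lambda(d+2)\kappa\le1/4$ eventually. The argument for Theorem 2 then gives regret at least $T/(32\ell)$ for all $T\le q^{d+1}/8$. Since $d$ is arbitrary and $q=\Theta(\sqrt b)$, no polynomial bound holds. ∎

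*Proof of Theorem 4.* Use two terminal states, *win* and *lose*, and let every $v_i$ be the indicator of *win*. Draw a label $i^*$ and a skill $g^*$ uniformly. The last call loses if it uses $g^*$ at label $i^*$, and wins otherwise. The other skill always wins, so for every task and every $\lambda$ the benchmark equals the optimal value $9/16$.

Couple the exploration with a run in the world where every call wins. That run produces at most $m/2$ labels, so it misses $i^*$ with probability at least $1/2$. On this event, the output policies do not depend on $g^*$. The expected scores of the policy for task $i^*$ under the two values of $g^*$ sum to at most 1. For one of these values, its expected score is at most $1/2$, and by (4) it is suboptimal by at least $1/32$. This has overall probability at least $1/4$, and some fixed world attains the average. ∎

## C Guarantees for Smaller Factors

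**Main results.** Both upper bounds in Theorem 3 follow from one reduction.

**Lemma 5.** *Let $\mathcal F$ be a known family of $N$ functions $[0,1]^b\to\mathbb R$. Suppose that for each $a$, some unknown $f_a\in\mathcal F$ satisfies $\Phi^\lambda_a-\epsilon\le f_a\le\mathrm{lo}_a$. Then there is a learner with*

$$\mathbb E\,\mathrm{Reg}_\lambda\le\epsilon HT+|\mathcal A|\big(2+4\sqrt{TL}\big),\qquad L=\ln(N(T+1)).$$

*Proof of Theorem 3(a).* We use the following consequence of Theorem 1.1 of Barvinok (2014). If $\tau>1$ and $\tau^{2k}\ge36\binom{b+k}k$, then every symmetric convex body $C$ of dimension at most $b$ contains a polytope $C'$ with at most $8\binom{b+k}k$ vertices such that $C\subseteq\tau C'$.

Take $\tau=\lambda-1\in[2,4\sqrt b]$ and $k=\lceil320b/\tau^2\rceil\ge20$. The condition holds because

$$36\binom{b+k}k\le\Big(36^{1/20}\,e\,\big(1+\tau^2/320\big)\Big)^k\le\tau^{2k}.$$

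Apply the result to $\mathcal P_a-\mathcal P_a$ within its linear span. The support function of this set is $w_a$. With $n=8\binom{b+k}k=\exp(O(b\ln\lambda/\lambda^2))$, we obtain points $p_i,p_i'\in\mathcal P_a$, $i\le n$, such that $\psi(u)=\max_i\langle p_i-p_i',u\rangle$ satisfies $\psi\le w_a\le\tau\psi$. For any $p_0\in\mathcal P_a$, it follows that

$$\mathrm{hi}_a(u)-\lambda w_a(u)\le\langle p_0,u\rangle-\tau\psi(u)\le\mathrm{lo}_a(u).$$

The supremum of the middle term over $u\le v$ with $\mathrm{sp}(u)\le1$ is therefore a function of $v$ between $\Phi^\lambda_a$ and $\mathrm{lo}_a$.

This function is specified by $2n+1$ points of $\Delta_b$. Round them to an $\ell_1$-net of $\Delta_b$ of radius $1/(4\lambda T)$, which changes the function by at most $1/(2T)$. Then subtract $1/(2T)$. The family of all functions of this form satisfies Lemma 5 with $\epsilon=1/T$ and $\ln N=O(nb\ln(\lambda T))$.

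Finally, $H\le|\mathcal A|$, and $b\ln\lambda/\lambda^2\ge\ln(4\sqrt b)/16$ in the stated range. The exponential therefore absorbs all polynomial factors in $b$ and $\lambda$. ∎

*Proof of the upper bound in Theorem 3(b).* For $d\ge2$, the compact convex subsets of a unit ball in $\mathbb R^d$ have a Hausdorff $\epsilon$-net of log-size $O_d(\epsilon^{-(d-1)/2})$ (Bronshtein, 1976). For $d=1$, the log-size is $O(\ln(2/\epsilon))$.

Apply this to the compact convex subsets of $\Delta_b$, with $d=b-1$ and $\ell_1$-radius $\epsilon/2$. For each set $\mathcal P$ in the net, put $v\mapsto\min_{p\in\mathcal P}\langle p,v\rangle-\epsilon/2$ into $\mathcal F$. Lemma 5 applies with $\lambda=1$, and $\epsilon=T^{-2/(b+2)}$ gives the claim. ∎

**Proofs.** It remains to prove the reduction.

*Proof of Lemma 5.* Clip each $f(v)$ to $[0,\max_jv(j)]$, which preserves the hypothesis. Let $\eta=2\sqrt{L/T}$. We may assume $\eta\le1/2$, since otherwise the bound exceeds $T$.

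*The learner.* Each abstract action $a=(s,g)$ keeps its own weights $\omega_t(f)$, initially $1/N$. We omit $a$ from the notation when it is fixed. Starting from $U_t=0$ on the last layer and working backward, set

$$v_t=r_t(s,\cdot)+U_t(\cdot),\qquad F_t=\min\Big\{c\ge0:\ \sum_f\omega_t(f)\,\big(f(v_t)-c\big)_+\le1\Big\}.$$

Let $U_t(s)$ be the largest $F_t$ among the skills at $s$, and call a maximizing skill when $s$ is visited. Since $0\le F_t\le\max_jv_t(j)$, induction shows that $U_t(s)$ is at most the largest path reward from $s$. Thus $v_t\in[0,1]^b$.

Let $\chi_t$ indicate that $a$ is called in episode $t$, and in that case let $y_t$ be the entry of $v_t$ at its outcome. After every episode, each abstract action updates its weights by

$$\nu_t(f)=\big(f(v_t)-F_t\big)_+,\qquad X_t(f)=\tfrac12\nu_t(f)\big(\chi_t(y_t-F_t)+\eta\big),\qquad\omega_{t+1}(f)=\omega_t(f)\big(1+X_t(f)\big).$$

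Since $X_t\ge-1/2$, the weights stay positive.

*The estimates are not too high.* Let $W_t$ be the total weight and $\Gamma_t=\sum_f\omega_t(f)\nu_t(f)\le1$. Then

$$W_{t+1}-W_t=\tfrac12\Gamma_t\big(\chi_t(y_t-F_t)+\eta\big)\le1.$$

If $F_t>0$ then $\Gamma_t=1$, and if $F_t=0$ then $\chi_t(F_t-y_t)\le0$. Hence

$$\sum_t\chi_t(F_t-y_t)\le\sum_t\Gamma_t\chi_t(F_t-y_t)\le2(W_1-W_{T+1})+\eta T\le2+\eta T.$$

Summing over $a$ and telescoping within each episode gives

$$\sum_t\big(U_t(s_1)-R_t\big)\le|\mathcal A|(2+\eta T).\tag6$$

*The estimates are not too low.* Write $\nu_{t,a}=\nu_t(f_a)$ and $X_t=X_t(f_a)$. Given the history before a call to $a$, the mean of $y_t$ is at least $\mathrm{lo}_a(v_t)\ge f_a(v_t)$. Therefore

$$\mathbb EX_t\ge\tfrac12\,\mathbb E\big[\chi_t\nu_{t,a}^2+\eta\nu_{t,a}\big].$$

Also, $X_t^2\le\frac12\nu_{t,a}^2(\chi_t+\eta^2)$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, we obtain $\mathbb E\ln(1+X_t)\ge\eta\,\mathbb E\nu_{t,a}/4$. These logarithms sum to $\ln(N\omega_{T+1}(f_a))\le\ln(NW_{T+1})\le L$, so

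$$\mathbb E\sum_t\nu_{t,a}\le4L/\eta.\tag7$$

Recall that $\Phi^\lambda_a$ is monotone and commutes with adding constants. Moreover, $\Phi^\lambda_a(v_t)\le F_t+\nu_{t,a}+\epsilon$. For $s\in\mathcal S_h$, these facts give

$$V^\lambda_{r_t}(s)-U_t(s)\le\max_{s'\in\mathcal S_{h+1}}\big(V^\lambda_{r_t}(s')-U_t(s')\big)+\epsilon+\max_g\nu_{t,(s,g)}.$$

Unrolling yields $V^\lambda_{r_t}(s_1)-U_t(s_1)\le\epsilon H+\sum_a\nu_{t,a}$. Together with (6) and (7), this bounds the expected regret by $\epsilon HT+|\mathcal A|(2+\eta T+4L/\eta)$, which is the stated bound. ∎
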